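\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\id}{\mathrm{id}}

\title{Entropy and Port Dimension Control the Order of\\ Generalized Manifold Galerkin Models\\ for Lipschitz Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

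\begin{document}
\maketitle

\begin{abstract}
This paper asks how small a reduced order model (ROM) obtained by generalized manifold Galerkin (GMG) reduction can be if it is to be both port-Hamiltonian (pH) and accurate in simulation. We treat nonlinear pH systems with constant system matrices, invertible $J-R$ and an $L$-Lipschitz drift. Given $n$ snapshots and an integer $j$, we construct a smooth approximation map of order at most $2m_j+O(j+\log n)$, where $m_j$ is the dimension of the subspace that the ports influence in $j$ steps. The GMG projection is uniformly bounded on the whole trial manifold, and the ROM is pH. For every input, the error at time $t$ is at most $Ce^{CLt}$ times the sum of the largest distance of the exact trajectory from the snapshots and a term proportional to $2^{-j}$. The constant $C$ depends only on the condition number of $J-R$. If $m_j$ grows polynomially, as for lattices with localized ports, GMG models therefore attain every algebraic rate of the stable manifold widths on bounded time intervals. The terms $m_j$ and $\log n$ are both necessary in the worst case. With one nonlocal port and rapidly switching inputs, even unstructured control-affine models may need an order that grows like a power of $n$. The results concern the order of the ROM and not the cost of evaluating it.
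\end{abstract}

\section{Introduction}

Port-Hamiltonian (pH) models describe how a physical system stores, dissipates and exchanges energy \cite{SJ}. A reduced order model (ROM) that keeps this form is passive and can take the place of the full-order model (FOM) in an interconnection. Reduction to a linear subspace is limited by the Kolmogorov widths of the solution set, which decay slowly for waves and moving structures \cite{HPU}. Nonlinear trial manifolds are meant to remove this limit.

Glas and Mu \cite{GM} showed that the generalized manifold Galerkin (GMG) reduction of \cite{BGHU} produces a pH model under two conditions. Every tangent space of the trial manifold must contain the port directions, and the form $(J-R)^{-1}$ must be non-degenerate on it. They also proved, under additional hypotheses, that almost every single matrix meets the second condition. This leaves three questions open. Can both conditions hold, with uniform bounds, on an entire curved manifold that fits given data? Does the projected \emph{dynamics} then reach the accuracy that nonlinear approximation promises? What do the ports cost in reduced order?

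We first recall what is known about approximation without dynamics. Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} introduced the stable manifold widths, which measure the error of the best Lipschitz autoencoder. In Hilbert spaces these widths have the same algebraic rates as the entropy numbers. Polynomial approximation maps, in contrast, remain tied to Kolmogorov widths \cite{BGH24}. For Hamiltonian systems, symplectic embeddings of contractible domains can be approximated by structure-preserving networks \cite{Feng}. These results concern reconstruction. A Galerkin ROM also depends on the tangent spaces of the manifold, which a small reconstruction error does not control.

For the dynamics, a priori estimates on linear subspaces are given in \cite{CBG} for pH systems and in \cite{GT} for Hamiltonian systems. Projection on nonlinear manifolds is studied in \cite{LC,BGH23}, and for pH systems with separable ansatzes in \cite{Schulze}. The available estimates start from a given manifold and involve its residual \cite{BGH23}, its curvature \cite{Lubich}, or higher regularity of the encoder \cite{Feng}. The latent dynamics in \cite{KS} presupposes an invariant manifold, and the random projections in \cite{CGGOT} concern contractive systems in discrete time. We know of no result which shows that Galerkin dynamics on some manifold attains the entropy rate for a class of driven nonlinear systems, with or without structure preservation.

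We answer the three questions for pH systems with constant matrices, invertible $J-R$ and Lipschitz drift. The answer involves a nonlinear analogue of the Krylov spaces of the port matrix, whose dimensions we denote by $m_j$. Our contributions are as follows.
\begin{enumerate}
\item[(i)] For any $n$ snapshots we construct a uniformly non-degenerate GMG model of order at most $2m_j+O(j+\log n)$. Up to a Gronwall factor and a term proportional to $2^{-j}$, its error for any input is bounded by the distance of the exact trajectory from the snapshots (Theorem~\ref{thm:main}). The constants involve neither the dimensions nor a curvature.
\item[(ii)] If $m_j$ grows polynomially, these models attain every algebraic rate of the stable manifold widths on bounded time intervals (Corollary~\ref{cor:widths}). For a given finite set of initial states and inputs bounded in $L^1$, the Gronwall factor can be traded for an additive term in the order (Corollary~\ref{cor:tol}).
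\item[(iii)] In the worst case, neither $m_j$ nor $\log n$ can be improved by more than a constant factor. With a single nonlocal port and inputs of unrestricted size, GMG models can need an order proportional to $m_j$ although the trajectories have entropy $O(\log m_j)$. Unstructured control-affine models face a similar barrier (Theorem~\ref{thm:lower}).
\end{enumerate}

Several ingredients come from earlier work. The combination of a random projection with Kirszbraun's theorem is taken from \cite{CDPW}, and the use of a $C^{1,1}$ extension to write a Lipschitz map as a partial gradient from \cite{ALM}. Adjoining conjugate variables goes back to the cotangent lifts of \cite{PM,Sharma}, and the midpoint generating function is classical \cite[Section~VI.5]{HLW}. The lower bounds combine chattering controls \cite{Gam} with null space arguments of the kind used for deterministic sketches \cite{NNW}. The main new step is an average along Picard iterates on two time scales. It makes the drift almost tangent to the manifold while keeping non-degeneracy and the exact port condition.

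Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the main theorem and its consequences. The approximation map is constructed in Section~\ref{sec:constr}. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:msd} applies the results to mass-spring-damper chains, and Section~\ref{sec:concl} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\D$ for the Jacobian. Smooth means $C^\infty$, and $\log$ is the natural logarithm.

\subsection{Port-Hamiltonian systems and their port spaces}

The FOM is
\begin{equation}\label{eq:fom}
\dot x=f(x)+Bu,\qquad y=B^\top\nabla\cH(x),\qquad f:=(J-R)\nabla\cH,\qquad x(0)=x_0\in\R^N .
\end{equation}
Here $J=-J^\top$ and $R=R^\top\succeq0$ are constant, $B\in\R^{N\times m}$ has full column rank, $\cH\in C^1$ is bounded below, and $u$ is locally integrable. As in \cite{GM}, $J-R$ is invertible. We put
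\[
G:=(J-R)^{-1},\qquad \kappa:=\|J-R\|\,\|G\|,
\]
and assume that $f$ is Lipschitz on $\R^N$ with constant $L>0$.

The \emph{port spaces} and \emph{port dimensions} are defined by
\begin{equation}\label{eq:flag}
\cB_0:=\spn(B),\qquad
\cB_{i+1}:=\cB_i+\spn\{f(x+v)-f(x): x\in\R^N,\ v\in\cB_i\},\qquad m_i:=\dim\cB_i .
\end{equation}
For a linear system, $\cB_j$ is a block Krylov space and $m_j\le m(j+1)$. For a nonlinear lattice in $\nu$ space dimensions with finite interaction range, boundedly many states per node and each port acting on one node, $m_j=O(mj^\nu)$. Without ports, $m_j=0$.

\subsection{Generalized manifold Galerkin reduction}

Let $\varphi\in C^2(\R^r,\R^N)$ and $V(z):=\D\varphi(z)$. We call $\varphi$ \emph{admissible} if
\[
\spn(B)\subseteq\spn(V(z))\quad\text{and}\quad\det\big(V(z)^\top GV(z)\big)\ne0\qquad\text{for all }z\in\R^r .
\]
The GMG-ROM of order $r$ is then
\begin{equation}\label{eq:rom}
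\dot z=W(z)^\top\big(f(\varphi(z))+Bu\big),\qquad \check y=B^\top\nabla\cH(\varphi(z)),\qquad
W^\top:=(V^\top GV)^{-1}V^\top G .
\end{equation}
By \cite[Theorem~3.1]{GM}, this is a pH system with Hamiltonian $\cH\circ\varphi$ and matrices $W^\top JW$, $W^\top RW$ and $W^\top B$. Note that $W$ does not change if $G$ is multiplied by a positive number.

\subsection{Extension and projection results}

We use the following facts in finite-dimensional Euclidean spaces.
\begin{enumerate}
\item[(T1)] (Kirszbraun; see \cite[Theorem~2]{ALM}.) A Lipschitz map defined on a subset extends to the whole space with the same Lipschitz constant.
\item[(T2)] (Wells and Le Gruyer \cite{Wells,LG}; see \cite[Theorem~1]{ALM}.) Let $\mu>0$. Suppose that numbers $Q(v)$ and vectors $Q'(v)$, given on a set $E$, satisfy
\[
Q(w)\le Q(v)+\tfrac12\langle Q'(v)+Q'(w),w-v\rangle+\tfrac\mu4|v-w|^2-\tfrac1{4\mu}|Q'(v)-Q'(w)|^2
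\]
for all $v,w\in E$. Then some $C^1$ function on the whole space with $\mu$-Lipschitz gradient has these values and gradients on $E$.
\item[(T3)] (\cite[Lemma~2.2]{DG}.) Let $p$ consist of $k<N'$ coordinates of a uniformly distributed unit vector in $\R^{N'}$. Each of the events $|p|^2\le k/(2N')$ and $|p|^2\ge2k/N'$ has probability at most $e^{-k/11}$.
\item[(T4)] (Hadamard; see \cite[Theorem~5.3.10]{OR}.) A smooth map $\R^N\to\R^N$ whose Jacobians have uniformly bounded inverses is a diffeomorphism.
\end{enumerate}

\section{Entropy bounds for generalized manifold Galerkin models}\label{sec:main}

Fix a set $X\subset\R^N$ of $n\ge1$ snapshots, an integer $j\ge1$ and a number $\eps>0$ such that
\begin{equation}\label{eq:eps}
\eps\ge\frac{2^{-j}}{L}\max_{x\in X}|f(x)|,\qquad\text{and set}\qquad d(x):=\eps+\dist(x,X).
\end{equation}
Nothing is assumed about the geometry of $X$.

\begin{theorem}\label{thm:main}
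There are an absolute constant $C_0$ and a constant $C$, depending only on an upper bound for $\kappa$, with the following property. For every system \eqref{eq:fom} as in Section~\ref{sec:prelim} and all $X,j,\eps$ satisfying \eqref{eq:eps}, there exist an order
\begin{equation}\label{eq:order}
r\le2m_j+C_0(j+\log n)
\end{equation}
and smooth maps $\varphi:\R^r\to\R^N$ and $\rho:\R^N\to\R^r$ with $\rho\circ\varphi=\id$ such that:
\begin{enumerate}
\item[(i)] The maps $\varphi$ and $\rho$ are $C$-Lipschitz, and $|x-\varphi(\rho(x))|\le Cd(x)$ for all $x$.
\item[(ii)] There is a matrix $\check B\in\R^{r\times m}$ with $\varphi(z+\check Bv)=\varphi(z)+Bv$ for all $z$ and $v$.
\item[(iii)] For all $z$, $\dist\big(f(\varphi(z)),\spn(\D\varphi(z))\big)\le CL\,d(\varphi(z))$.
\item[(iv)] The map $\varphi$ is admissible, and $\|W(z)\|\le C$ for all $z$.
\item[(v)] For every $x_0$ and every input, the pH system \eqref{eq:rom} with $z(0)=\rho(x_0)$ has a unique solution on $[0,\infty)$, and
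\begin{equation}\label{eq:error}
|x(t)-\varphi(z(t))|\le Ce^{CLt}\max_{0\le s\le t}d(x(s)).
\end{equation}
\end{enumerate}
\end{theorem}

Since $\nabla\cH=Gf$, the output error is at most $L\|B^\top G\|$ times the state error. By (ii), a linear change of the reduced coordinates brings $\varphi$ into the form
\begin{equation}\label{eq:ansatz}
\varphi(z_1,z_2)=Bz_1+\widetilde\varphi(z_2).
\end{equation}
This is the ansatz of \cite[Section~4]{GM}, without a restriction on the span of $\widetilde\varphi$.

\subsection{Reduction to a model form}

Let $\JJ\in\R^{N\times N}$ be block diagonal with $\lfloor N/2\rfloor$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, followed by the entry $-1$ if $N$ is odd. The following lemma, proved in Appendix~\ref{app}, compares $G$ with $\JJ$ up to an error controlled by the dissipation.

\begin{lemma}\label{lem:normal}
Let $\|G\|=1$. There are a constant $C=C(\kappa)$ and a matrix $M$ with $\|M\|,\|M^{-1}\|\le C$ such that
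\begin{equation}\label{eq:normal}
|(M^\top\JJ M-G)v|\le C\,|v^\top Gv|^{1/2}\qquad\text{for all }v\in\R^N .
\end{equation}
\end{lemma}

The construction itself is carried out for $\JJ$. It does not use the Hamiltonian.

\begin{proposition}\label{prop:model}
Let $f$ be any $L$-Lipschitz vector field with port spaces \eqref{eq:flag}, and assume \eqref{eq:eps}. There are $r$ as in \eqref{eq:order} and smooth maps $\varphi,\rho$ with $\rho\circ\varphi=\id$ which satisfy (i)--(iii) of Theorem~\ref{thm:main} and
\begin{equation}\label{eq:Jnondeg}
\big\|(\D\varphi(z)^\top\JJ\,\D\varphi(z))^{-1}\big\|\le C\qquad\text{for all }z\in\R^r,
\end{equation}
all with an absolute constant $C$.
\end{proposition}

We prove the proposition in Section~\ref{sec:constr}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiplying $J-R$ by a positive number and dividing $\cH$ by it, we may assume $\|G\|=1$. Apply Proposition~\ref{prop:model} to the field $Mf(M^{-1}\cdot)$, the port matrix $MB$ and the snapshots $MX$, with Lipschitz constant $\|M\|\|M^{-1}\|L$ and parameter $\|M\|\eps$. Condition \eqref{eq:eps} holds for these data, and the port dimensions are unchanged. If $\varphi',\rho'$ are the resulting maps, then $\varphi:=M^{-1}\varphi'$ and $\rho:=\rho'(M\cdot)$ satisfy (i)--(iii). Moreover, $V^\top M^\top\JJ MV$ has an inverse of norm at most $C$.

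To prove (iv), let $\zeta\in\R^r$ be a unit vector, $v:=V\zeta$ and $\beta:=|V^\top Gv|$. Then $|v^\top Gv|\le\beta$, so \eqref{eq:normal} gives
\[
C^{-1}\le|V^\top M^\top\JJ Mv|\le\beta+C\sqrt\beta .
\]
Thus $\beta$ is bounded below in terms of $\kappa$. This bounds $(V^\top GV)^{-1}$, and hence $W$. By (ii) we have $B=V\check B$, so $\varphi$ is admissible.

Since $W^\top V=I$, the ROM reads $\dot z=W(z)^\top f(\varphi(z))+\check Bu$. Its drift is locally Lipschitz and has linear growth, so solutions are unique and global. The matrix $P:=VW^\top$ is a projector onto $\spn(V)$ with $\|P\|\le C$ and $PB=B$. Hence $\tilde x:=\varphi(z)$ solves
\[
\dot{\tilde x}=f(\tilde x)+Bu-(I-P)f(\tilde x).
\]
By (iii), $|(I-P)f(\tilde x)|\le CL\,d(\tilde x)\le CL\big(d(x)+|x-\tilde x|\big)$. Using (i) at $t=0$, we obtain
\[
|x(t)-\tilde x(t)|\le Cd(x_0)+CL\int_0^t\big(d(x(s))+|x(s)-\tilde x(s)|\big)\,\mathrm ds .
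\]
Gronwall's lemma gives \eqref{eq:error}.
\end{proof}

\begin{remark}\label{rem:ext}
The proof yields three extensions.

(a) The estimates hold for any Lipschitz field $f$. With $G=-I$ they apply to the orthogonal manifold Galerkin method of \cite{LC}.

(b) The port dimensions may be computed for any $L$-Lipschitz field $\tilde f$ that satisfies \eqref{eq:eps} and $|f-\tilde f|\le L\eps$ on $X$. Indeed, then $|f-\tilde f|\le2Ld$ everywhere, so (iii) passes from $\tilde f$ to $f$.

(c) Let $J$ be constant and invertible, and let $R(x)\succeq0$ be locally Lipschitz with $\|R(x)\|\le R_*$. State-dependent damping is treated with linear maps in \cite{GHMM}. If $f$ is $L$-Lipschitz, the theorem holds with $\kappa:=\|J^{-1}\|(\|J\|+R_*)$. To see this, normalize $\|J^{-1}\|=1$ and choose $M$ with $M^\top\JJ M=J^{-1}$ from the real normal form. For $v=(J-R(x))w$ we have
\[
|(J^{-1}-G(x))v|^2\le|R(x)w|^2\le R_*\,w^\top R(x)w=R_*|v^\top G(x)v| .
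\]
This is \eqref{eq:normal}. It also implies $|w|\le|v|+(R_*|v||w|)^{1/2}$, which bounds $G(x)$.
\end{remark}

\subsection{Convergence rates and prescribed tolerances}

For a compact set $K\subset\R^N$, the stable manifold width $\delta^*_{k,\gamma}(K)$ is the infimum of $\sup_{x\in K}|x-\varphi(\rho(x))|$ over all norms on $\R^k$ and all $\gamma$-Lipschitz maps $\rho:K\to\R^k$ and $\varphi:\R^k\to\R^N$. Neither structure nor dynamics enters this definition.

\begin{corollary}\label{cor:widths}
Suppose that $m_j\le c_*j^\nu$ for all $j\ge1$. Let $K$ be compact with $\delta^*_{k,\gamma}(K)\le a_*(k+1)^{-\alpha}$ for all $k\ge0$, where $a_*,\alpha>0$ and $\gamma\ge1$. For every $k\ge2$ there is a GMG-ROM as in Theorem~\ref{thm:main}, of order at most $C_1k$, such that
\[
|x(t)-\varphi(z(t))|\le C_2\,e^{CLt}\Big(a_*+\frac1L\max_K|f|\Big)k^{-\alpha}
\]
for every solution of \eqref{eq:fom} with $x([0,t])\subset K$. Here $C_1=C_1(c_*,\nu,\alpha)$ and $C_2=C_2(\kappa,\gamma,\alpha)$.
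\end{corollary}

\begin{proof}
By the Carl-type inequality \cite[(1.9)]{CDPW}, the assumed decay implies that $2^k$ balls of radius $C(\alpha,\gamma)a_*k^{-\alpha}$ cover $K$. After doubling the radius, we may take their centers $X$ in $K$. Apply Theorem~\ref{thm:main} with $j=\lceil\alpha\log_2k\rceil$ and $\eps=(a_*+\max_K|f|/L)k^{-\alpha}$.
\end{proof}

Conversely, a model of order $r$ with $C$-Lipschitz maps $\rho,\varphi$ has worst-case error at least $\delta^*_{r,C}(K)$ over $x_0\in K$, already at $t=0$. For polynomially growing port dimensions, GMG simulation and stable reconstruction thus have the same algebraic rates.

\begin{corollary}\label{cor:tol}
There is a constant $C'=C'(\kappa)$ for which the following holds. Let $X_0$ be a set of $n$ states, let $T,a_*,\eps_*>0$, and let $j\ge1$ satisfy $j\ge C'(1+LT)+\log_2(a_*/\eps_*)$. There is a GMG-ROM of order $O(\log n+j(m_j+1))$, with an absolute constant, whose state error on $[0,T]$ is at most $\eps_*$ whenever
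\[
\dist(x_0,X_0)\le2^{-j}a_*\qquad\text{and}\qquad\|Bu\|_{L^1(0,T)}+\frac1L\max_{X_0}|f|\le a_* .
\]
\end{corollary}

\begin{proof}
We may assume $\max_{X_0}|f|\le La_*$. Put $\Lambda:=a_*e^{LT}$ and $\delta:=2^{-j}e^{2LT}\Lambda$, so that $\Lambda\le2^j\delta$. First let $x_0\in X_0$, and let $\bar x$ be the solution with the same initial state and $u=0$. By Gronwall's lemma, $|f(x(t))|$ and $|f(\bar x(t))|$ are at most $La_*e^{Lt}$, and $|x-\bar x|\le\Lambda$. In particular, the curve $\bar x$ has length at most $\Lambda$.

Consider the Picard iterates $x^0:=x_0+\int_0^tBu$ and $x^{i+1}:=x^0+\int_0^tf(x^i)$, and their analogues $\bar x^i$ for $u=0$. By induction, $x^i-\bar x^i$ takes values in $\cB_i$. Both $|x-x^j|$ and $|\bar x-\bar x^j|$ are at most $\Lambda(LT)^j/j!\le\delta$. Hence $x(t)-\bar x(t)$ lies within $2\delta$ of the ball of radius $\Lambda$ in $\cB_j$.

Let $X$ consist of all sums of a point from a $\delta$-net of one of the $n$ curves $\bar x$ and a point from a $\delta$-net of that ball. We can arrange $|X|\le n(2^j+1)(2^{j+1}+1)^{m_j}$. All trajectories from $X_0$ stay within $4\delta$ of $X$, and moving $x_0$ by $2^{-j}a_*$ adds at most $\delta$. Since $\max_X|f|\le2L\Lambda$, Theorem~\ref{thm:main} applies with $\eps=2\delta$. The error is at most $7Ce^{(C+3)LT}2^{-j}a_*$, which is at most $\eps_*$ for a suitable $C'$.
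\end{proof}

\section{Construction of the approximation map}\label{sec:constr}

This section proves Proposition~\ref{prop:model}. All constants, including those in $O(\cdot)$, are absolute. Dividing $f$ by $L$, we assume $L=1$. Let $g$ be a mollification of $f$ with $|g-f|\le\eps$. By \eqref{eq:flag} and \eqref{eq:eps}, for all $x$ and $i$,
\begin{equation}\label{eq:g}
\|\D g(x)\|\le1,\qquad \D g(x)\cB_i\subseteq\cB_{i+1},\qquad 2^{-j}|g(x)|\le2d(x).
\end{equation}

\subsection{An approximate flow with finite propagation}

The exact flow of $g$ may carry a port displacement into all of $\R^N$. We therefore work with its $j$th Picard iterate $\psi_s:=\psi^j_s$, where
\[
\psi_s^0(x):=x,\qquad\psi_s^{i+1}(x):=x+\int_0^sg(\psi^i_\tau(x))\,\mathrm d\tau .
\]

\begin{lemma}\label{lem:picard}
For $0\le s\le\frac12$ and $x\in\R^N$ we have
\begin{enumerate}
\item[(a)] $\|\D\psi_s(x)-I\|\le2s$ and $|\partial_s\psi_s(x)|\le2|g(x)|$,
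\item[(b)] $\psi_s(x+v)-\psi_s(x)\in\cB_j$ for all $v\in\cB_0$,
\item[(c)] $|\D\psi_s(x)g(x)-\partial_s\psi_s(x)|\le2d(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Induction on $i$ gives $\|\D\psi^i_s-I\|\le e^s-1$, $|\partial_s\psi^i_s|\le e^s|g(x)|$ and $\D\psi_s^i\,\cB_0\subseteq\cB_i$. This proves (a) and (b). The defect $E^i_s:=\D\psi^i_s(x)g(x)-\partial_s\psi^i_s(x)$ satisfies
\[
E^0_s=g(x),\qquad E_s^{i+1}=\int_0^s\D g(\psi^i_\tau(x))E^i_\tau\,\mathrm d\tau .
\]
Thus $|E^j_s|\le s^j|g(x)|/j!$, and (c) follows from \eqref{eq:g}.
\end{proof}

Let $\theta\in(0,\frac14]$ be an absolute constant, to be fixed in Section~\ref{sec:nondeg}, and put $\tau:=2^{-j}\theta$. For each $x^*\in X$ define
\begin{equation}\label{eq:Z}
w_i:=\psi_{i\tau}(x^*)\quad(0\le i<2^{j+1}),\qquad
\bar w_l:=2^{-j}\sum_{i=l}^{l+2^j-1}w_i\quad(0\le l\le2^j).
\end{equation}
Let $\cZ$ be the set of all these points. Then $|\cZ|\le2^{j+2}n$.

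\subsection{Coordinates and a generating function}

Let $U$ be the span of $\cB_j$, $\JJ\cB_j$ and, if $N$ is odd, the last coordinate vector. Then $\dim U\le2m_j+1$. Both $U$ and $U^\perp$ are invariant under the orthogonal matrix $\JJ$, and $\JJ^2=-I$ on $U^\perp$. Set
\[
k:=\lceil22\log(2|\cZ|)\rceil=O(j+\log n),\qquad N':=\dim U^\perp .
\]
If $N'<64k$, then $r=N$ satisfies \eqref{eq:order}, and $\varphi=\rho=\id$ proves the proposition. From now on let $N'\ge64k$.

\begin{lemma}\label{lem:ext}
There is an orthogonal splitting $\R^N=U\oplus Y\oplus\R^k\oplus\R^k$, written $x=(\xi,\eta,q,p)$, in which
\[
\JJ(\xi,\eta,q,p)=(\JJ\xi,\JJ\eta,p,-q).
\]
It can be chosen together with a number $\lambda>0$ and smooth maps $\Theta:Y\times\R^k\to\R$ and $\cD:\R^k\to Y$ such that $\|\nabla^2\Theta\|\le\frac12$ and $\|\D\cD\|\le6$ everywhere, and
\begin{equation}\label{eq:interp}
|\nabla\Theta(\eta,p)-(0,\lambda p)|\le\eps,\qquad|\cD(q+2\lambda p)-\eta|\le\eps\qquad\text{for all }(\xi,\eta,q,p)\in\cZ .
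\end{equation}
\end{lemma}

\begin{proof}
Regard $U^\perp$ as a complex space with complex structure $\JJ$. Take any splitting in which $\JJ$ has the stated form, and rotate it by a Haar distributed unitary map of $U^\perp$. This keeps the form of $\JJ$ and makes the coordinates of any fixed unit vector uniformly distributed on the sphere.

Put $\gamma:=(k/N')^{1/2}\le\frac18$. Let $w=(\eta,q,p)$ be the projection onto $U^\perp$ of a difference of two points of $\cZ$. By (T3),
\[
\gamma|w|/\sqrt2\le|p|\le\sqrt2\,\gamma|w|,\qquad|q|\le\sqrt2\,\gamma|w|
\]
except with probability $3e^{-k/11}$. Since $3|\cZ|^2e^{-k/11}\le\frac34$, some splitting satisfies these inequalities for all pairs. With $\lambda:=1/(4\gamma)$ they imply
\begin{equation}\label{eq:JL}
\lambda|p|\le\tfrac{\sqrt2}4|w|\le\tfrac12|(\eta,p)|,\qquad
|q+2\lambda p|\ge\big(\tfrac{\sqrt2}4-\tfrac{\sqrt2}8\big)|w|\ge\tfrac16|\eta| .
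\end{equation}

By the second estimate, $q+2\lambda p\mapsto\eta$ is well defined and $6$-Lipschitz on the points of $\cZ$. We extend it by (T1). Next, consider the values and gradients of $Q(\eta,p):=\lambda|p|^2/2$ at the points of $\cZ$. For a quadratic function, $Q(w)=Q(v)+\frac12\langle\nabla Q(v)+\nabla Q(w),w-v\rangle$. The condition in (T2) with $\mu=\frac12$ therefore reduces to the first estimate in \eqref{eq:JL}, and we obtain an extension with $\frac12$-Lipschitz gradient. Mollifying both extensions at a small scale keeps the Lipschitz bounds and gives \eqref{eq:interp}.
\end{proof}

The number $\lambda$ may be large, but it will not enter any estimate.

\subsection{Averaging on two time scales}

Define
\[
h(x):=\JJ\nabla_\eta\Theta(\eta,p)\in Y,\qquad a(x):=q+2\nabla_p\Theta(\eta,p)\in\R^k,\qquad b(x):=\eta+h(x)\in Y .
\]
These maps are $2$-Lipschitz and do not depend on $\xi$. For a map $F$ on $\R^N$ and $0\le t\le\theta^2$ we write
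\[
F_t(x):=\frac1\theta\int_t^{t+\theta}F(\psi_s(x))\,\mathrm ds .
\]
We average a second time, over the shorter interval $[0,\theta^2]$, and set
\[
\Delta_t:=b_t-\cD\circ a_t,\qquad c:=\frac1{\theta^2}\int_0^{\theta^2}\Delta_t\,\mathrm dt,
\]
\[
\Phi(x):=(\xi,\,c(x),\,a_0(x),\,p),\qquad\Psi(x):=x-h_0(x).
\]
Let $r:=\dim U+2k$, which satisfies \eqref{eq:order}. We identify $\R^r$ isometrically with $U\oplus\R^k\oplus\R^k$ and put $\iota(\xi,q,p):=(\xi,0,q,p)$. We show next that $\Phi$ and $\Psi$ are diffeomorphisms. The maps of the proposition are then
\begin{equation}\label{eq:maps}
\varphi:=\Psi\circ\Phi^{-1}\circ\iota,\qquad\rho:=\iota^\top\circ\Phi\circ\Psi^{-1},
\end{equation}
and $\rho\circ\varphi=\id$ holds by construction.

\subsubsection{Uniform non-degeneracy}\label{sec:nondeg}

In this step the constants in $O(\cdot)$ do not depend on $\theta$. Let $F\in\{a,b,h\}$ and $0\le t\le\theta^2$. By Lemma~\ref{lem:picard}(a), $\D(F_t)=(\D F)_t+O(\theta)$. The intervals $[t,t+\theta]$ and $[0,\theta]$ differ by a set of length at most $2\theta^2$, so
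\begin{equation}\label{eq:freeze}
\D(F_t)=(\D F)_0+O(\theta).
\end{equation}
Fix $x$ and put
\[
\Sigma:=(\nabla^2\Theta)_0(x),\qquad\Gamma:=\frac1{\theta^2}\int_0^{\theta^2}\D\cD(a_t(x))\,\mathrm dt .
\]
The matrix $\Sigma$ is symmetric with $\|\Sigma\|\le\frac12$, and $\|\Gamma\|\le6$. For a vector $v=(\xi,\eta,q,p)$ write $(\alpha,\beta):=\Sigma(\eta,p)\in Y\times\R^k$, and define linear maps by
\[
\mathsf Pv:=(\xi,\eta-\JJ\alpha,q,p),\qquad
\mathsf Qv:=(\xi,\eta+\JJ\alpha,q+2\beta,p),\qquad
\mathsf Sv:=(\xi,\eta+\Gamma q,q,p).
\]
From \eqref{eq:freeze} we get
\begin{equation}\label{eq:jac}
\D\Psi(x)=\mathsf P+O(\theta),\qquad\D\Phi(x)=\mathsf S^{-1}\mathsf Q+O(\theta).
\end{equation}
The maps $\mathsf P,\mathsf Q,\mathsf S$ and their inverses have norms $O(1)$. For $\mathsf P$ and $\mathsf Q$, one reads off $\xi$ and $p$, solves for $\eta$ using $\|\Sigma\|\le\frac12$, and then finds $q$. For small $\theta$, (T4) therefore shows that $\Phi$ and $\Psi$ are diffeomorphisms, and that they and their inverses have Lipschitz constants $O(1)$. In particular, $\varphi$ and $\rho$ are smooth and $O(1)$-Lipschitz.

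For any $v,v'$, expanding both products and using the symmetry of $\Sigma$ gives
\[
\langle\JJ\mathsf Qv,\mathsf Qv'\rangle-\langle\JJ\mathsf Pv,\mathsf Pv'\rangle
=2\big(\langle\eta,\alpha'\rangle-\langle\alpha,\eta'\rangle+\langle p,\beta'\rangle-\langle\beta,p'\rangle\big)=0 .
\]
So $\mathsf P\mathsf Q^{-1}$ preserves the form $\JJ$. At $x=\Phi^{-1}(\iota z)$, equation \eqref{eq:jac} gives $\D\varphi(z)=\mathsf P\mathsf Q^{-1}\mathsf S\iota+O(\theta)$. Hence
\[
\D\varphi^\top\JJ\,\D\varphi=\iota^\top\mathsf S^\top\JJ\,\mathsf S\iota+O(\theta)
=\begin{pmatrix}\JJ|_U&0&0\\0&\Gamma^\top\JJ\Gamma&I\\0&-I&0\end{pmatrix}+O(\theta).
\]
The block $\JJ|_U$ is orthogonal. The remaining block has the inverse $\left(\begin{smallmatrix}0&-I\\I&\Gamma^\top\JJ\Gamma\end{smallmatrix}\right)$, whose norm is at most $37$. We now fix the absolute constant $\theta$ so small that the statements above and \eqref{eq:Jnondeg} hold.

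\subsubsection{The port condition}

Let $v\in\cB_0$. By Lemma~\ref{lem:picard}(b), $\psi_s(x+v)$ and $\psi_s(x)$ differ only in the component $\xi$. Thus $a_t$, $b_t$, $h_t$ and $c$ take the same values at $x+v$ and at $x$. Since $v\in U$, we obtain
\[
\Phi(x+v)=\Phi(x)+v,\qquad\Psi(x+v)=\Psi(x)+v .
\]
This proves (ii) with $\check B:=\iota^\top B$.

\subsubsection{The reconstruction error}

Fix $x$ and $t\in[0,\theta^2]$. Let $x^*\in X$ be a nearest snapshot to $x$, with associated points \eqref{eq:Z}, and let $l:=\lfloor t/\tau\rfloor$. Split $[t,t+\theta]$ into $2^j$ intervals of length $\tau$, numbered $i=l,\dots,l+2^j-1$. On the $i$th interval we have $|s-i\tau|\le2\tau$. Lemma~\ref{lem:picard}(a) and \eqref{eq:g} then give
\[
|\psi_s(x)-w_i|\le2|x-x^*|+4\tau|g(x^*)|\le2d(x).
\]
Write $\cE(\xi,\eta,q,p):=q+2\lambda p$, and let $\eta(w)$ be the $Y$-component of $w$. We use the Lipschitz bounds of $h,a,b$, and then \eqref{eq:interp} at $w_i$, to find
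\begin{equation}\label{eq:pointwise}
h(\psi_s(x))=O(d(x)),\quad a(\psi_s(x))=\cE(w_i)+O(d(x)),\quad b(\psi_s(x))=\eta(w_i)+O(d(x)).
\end{equation}
Because $\cE$ and $\eta$ are linear, averaging over $s$ yields $a_t(x)=\cE(\bar w_l)+O(d(x))$ and $b_t(x)=\eta(\bar w_l)+O(d(x))$. The point $\bar w_l$ also belongs to $\cZ$. So \eqref{eq:interp} and the Lipschitz bound of $\cD$ give
\begin{equation}\label{eq:small}
\Delta_t(x)=O(d(x)),\qquad c(x)=O(d(x)),\qquad h_0(x)=O(d(x)).
\end{equation}
In particular, $\Psi$ moves each snapshot by $O(\eps)$. Since $\Psi^{-1}$ is $O(1)$-Lipschitz, it follows that
\begin{equation}\label{eq:dcomp}
d(x)=O\big(d(\Psi(x))\big).
\end{equation}
By \eqref{eq:maps}, the points $\iota\rho(\Psi(x))$ and $\Phi(x)$ differ only by the component $c(x)$. Applying $\Psi\circ\Phi^{-1}$ to both gives $|\varphi(\rho(\Psi(x)))-\Psi(x)|=O(d(\Psi(x)))$. As $\Psi$ is onto, this completes the proof of (i).

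\subsubsection{Tangency of the drift}

For $F\in\{a,b,h\}$, Lemma~\ref{lem:picard}(c) turns a derivative along $g$ into a time derivative:
\[
\D(F_t)(x)g(x)=\frac{F(\psi_{t+\theta}(x))-F(\psi_t(x))}\theta+O(d(x))=\partial_tF_t(x)+O(d(x)).
\]
For $F=h$ and $t=0$, the boundary terms are $O(d(x))$ by \eqref{eq:pointwise}. Hence
\begin{equation}\label{eq:tanPsi}
\D\Psi(x)g(x)=g(x)+O(d(x)).
\end{equation}
For $F=a$ and $F=b$, the chain rule gives $\D\Delta_t(x)g(x)=\partial_t\Delta_t(x)+O(d(x))$. Averaging over $t$ and using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:tanc}
\D c(x)g(x)=\frac{\Delta_{\theta^2}(x)-\Delta_0(x)}{\theta^2}+O(d(x))=O(d(x)).
\end{equation}

Given $z\in\R^r$, put $x:=\Phi^{-1}(\iota z)$ and $\zeta:=\iota^\top\D\Phi(x)g(x)$. By \eqref{eq:tanc}, $\iota\zeta=\D\Phi(x)g(x)+O(d(x))$. Together with \eqref{eq:tanPsi}, this gives
\[
\D\varphi(z)\zeta=\D\Psi(x)\D\Phi(x)^{-1}\iota\zeta=g(x)+O(d(x)).
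\]
Finally, $\varphi(z)=\Psi(x)$, so $|g(x)-f(\varphi(z))|\le\eps+|h_0(x)|=O(d(x))$. In view of \eqref{eq:dcomp}, this proves (iii) and finishes the proof of Proposition~\ref{prop:model}.\qed

\section{Lower bounds on the reduced order}\label{sec:lower}

One might expect the number of ports $m$ to suffice in \eqref{eq:order} in place of $m_j$. The next theorem rules this out for every choice of $J$ and $R$. It assumes no Lipschitz or curvature bound on the approximation map.

\begin{theorem}\label{thm:lower}
Let $J-R$ be invertible, let $m=1$, and let $4\le\ell<N$. There is a smooth bounded Hamiltonian such that $|f|\le L$ and $f$ is $L$-Lipschitz for an absolute constant $L$, and $m_j\le\ell+2$ for all $j$. There is also a set $X$ of at most $26\ell^4$ points with the following property. Let $\mathcal U$ be the set of smooth inputs on $[0,1]$ whose trajectory from $x_0=0$ stays within $4/\sqrt\ell$ of $X$, and let $1\le r\le\ell/2-1$.
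\begin{enumerate}
\item[(a)] For every admissible map of the form \eqref{eq:ansatz} and order $r$, and every $z(0)$, there is $u\in\mathcal U$ for which the GMG-ROM satisfies
\[
\sup_{t}|x(t)-\varphi(z(t))|\ge\frac1{6\kappa\sqrt r}.
\]
\item[(b)] Consider any model $\dot z=\check f(z)+\check b(z)u$ on $\R^r$, where $\check f$ is locally Lipschitz with linear growth and $\check b\in C^2$ has a bounded Jacobian. For every continuous $\varphi$ and every $z(0)$, there is $u\in\mathcal U$ with
\[
\sup_{t}|x(t)-\varphi(z(t))|\ge\frac1{17\kappa(r+1)}.
\]
\end{enumerate}
\end{theorem}

We use the chattering lemma \cite{Gam} in the following form. Let $I\ni0$ be a compact interval, and let $F(s,\zeta)$ be continuous and locally Lipschitz in $\zeta$, uniformly for $s\in I$. Let $\pi_i(t)$ be measurable probability weights on finitely many sites $s_i\in I$. Suppose that a solution of the \emph{relaxed} equation $\dot\zeta=\sum_i\pi_i(t)F(s_i,\zeta)$ exists on $[0,1]$. Then it is a uniform limit of solutions of $\dot\zeta=F(\sigma(t),\zeta)$ with the same initial value, where $\sigma:[0,1]\to I$ is smooth and $\sigma(0)=\sigma(1)=0$. To obtain $\sigma$, one stays at $s_i$ for the time $\int\pi_i$ in each cell of a fine partition, and then modifies this step function on a set of small measure.

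\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $A:=J-R$. After scaling $\cH$ and $u$, we may assume that $\|A\|=1$ and $B=e_0$, where $e_0,\dots,e_\ell$ are orthonormal. Choose a smooth odd function $\beta$, supported in $(-5,5)$ and equal to $1$ on $[1,3]$. Choose a smooth compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$. Define
\[
\cH(x):=\sum_{i=1}^\ell\beta(e_0^\top x-10i)\,\chi(e_i^\top x).
\]
The summands have disjoint supports, so $\cH$ and its first two derivatives are bounded by absolute constants. All port spaces lie in $\spn(e_0,Ae_0,\dots,Ae_\ell)$. For $|w|\le1$ we have
\begin{equation}\label{eq:plateau}
f\big((10i\pm2)e_0+w\big)=\pm Ae_i\quad(1\le i\le\ell),\qquad f(w)=0 .
\end{equation}
Let $I:=[0,10\ell+2]$ and $K:=\{se_0+tAe_i:s\in I,\ t\in[0,1],\ 1\le i\le\ell\}$. Let $X$ consist of the points for which $s$ and $t$ are multiples of $1/\ell$. Then $|X|\le26\ell^4$, and every point of $K$ lies within $1/\ell$ of $X$.

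We take $u=\dot\sigma$ and write $x=\sigma e_0+w$, so that $\dot w=f(\sigma e_0+w)$. By \eqref{eq:plateau}, the relaxed solutions of this equation include
\begin{equation}\label{eq:relaxed}
w(t)=A\int_0^t\mu(s)\,\mathrm ds
\end{equation}
for every measurable $\mu=\sum_{i=1}^\ell\mu_ie_i$ with $\sum_i|\mu_i|\le1$. Indeed, one gives the weight $|\mu_i|$ to the site $10i+2\operatorname{sign}\mu_i$ and the remaining weight to the site $0$. Suppose that, for one fixed $i$, all values $\mu(t)$ lie within $2/\sqrt\ell$ of the segment $[0,1]e_i$. Then $Ie_0+w(t)$ lies within $3/\sqrt\ell$ of $X$, so all sufficiently fine chattering inputs belong to $\mathcal U$. Below we apply the chattering lemma to the FOM and the ROM jointly.

(a) Put $z^0:=z(0)$. If $|\varphi(z^0)|>1$, the input $u=0$ proves the claim at $t=0$. Otherwise let $V:=\D\varphi(z^0)$. Within $\spn(e_1,\dots,e_\ell)$, let $\Pi$ be the orthogonal projector onto the complement of the kernel of $V^\top$. Its rank is at most $r$, so $|\Pi e_i|^2\le r/\ell$ for some $i$. The vector $\mu:=(e_i-\Pi e_i)/(2\sqrt r)$ satisfies
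\[
V^\top\mu=0,\qquad\sum_k|\mu_k|\le\frac{1+\sqrt r}{2\sqrt r}\le1,\qquad
\Big|\mu-\frac{e_i}{2\sqrt r}\Big|\le\frac1{2\sqrt\ell},\qquad|\mu|\ge\frac1{2\sqrt{2r}} .
\]
By \eqref{eq:ansatz}, $W$ does not depend on $z_1$ and $W^\top B=(1,0)^\top$. Therefore $\zeta:=z-(\sigma,0)$ solves
\[
\dot\zeta=W(\zeta)^\top f(\sigma e_0+\varphi(\zeta)).
\]
At $\zeta=z^0$, the relaxed right-hand side equals $W(z^0)^\top A\mu=(V^\top GV)^{-1}V^\top\mu=0$. Thus the relaxed ROM stays at $z^0$, while the FOM moves from $0$ to $A\mu$. In the limit, the errors at $t=0$ and $t=1$ add up to at least $|A\mu|\ge1/(2\kappa\sqrt{2r})$. Since $4\sqrt2<6$, the claim follows.

(b) Let $\Xi_s$ be the flow of $\check b$, and write $z=\Xi_\sigma(\zeta)$. Then
\[
\dot\zeta=F(\sigma,\zeta),\qquad F(s,\zeta):=\D\Xi_s(\zeta)^{-1}\check f(\Xi_s(\zeta)).
\]
The field $F$ is locally Lipschitz with linear growth, uniformly for $s\in I$. We use only the sites $s_i:=10i+2$, so that $\mu$ in \eqref{eq:relaxed} is the vector of weights. Let $\zeta(t)$ be the relaxed solution for the uniform weights $\bar\mu_i:=1/\ell$, and put
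\[
v_i(t):=\big(F(s_i,\zeta(t)),1\big)\in\R^{r+1}.
\]

Fix $t$. From these $\ell$ vectors remove a basis of their span that has maximal volume. Repeat this with the vectors that are left, for a total of $\lfloor\ell/(2r+2)\rfloor\ge\ell/(4r+4)$ rounds. At least $\ell/2$ indices survive. By Cramer's rule, a surviving vector is a combination of each removed basis with coefficients of modulus at most $1$. Averaging over the rounds gives, for each surviving $i$,
\[
v_i=\sum_kc_kv_k,\qquad c_i=0,\qquad|c_k|\le\frac{4(r+1)}\ell,\qquad\sum_kc_k=1,
\]
where the last identity comes from the last coordinate. If ties are broken lexicographically, all these choices are measurable in $t$. Hence some index $i$ survives on a set of times of measure at least $\frac12$. On that set put
\[
\mu(t):=\bar\mu+\frac{e_i-\sum_kc_k(t)e_k}{4(r+1)},
\]
and elsewhere put $\mu(t):=\bar\mu$.

Both $\mu(t)$ and $\bar\mu$ are probability vectors within $2/\sqrt\ell$ of $[0,1]e_i$. They produce the same relaxed solution $\zeta$, and thus the same reconstruction at $t=1$. By \eqref{eq:relaxed}, the two final states of the FOM differ by at least
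\[
\frac1\kappa\int_0^1\big(\mu_i(t)-\bar\mu_i\big)\,\mathrm dt\ge\frac1{8\kappa(r+1)} .
\]
One of the two limiting errors is at least half of this number, which proves (b).
\end{proof}

\begin{remark}[Sharpness of the order]\label{rem:sharp}
Suppose that a model satisfies the conclusion of Theorem~\ref{thm:main} on $[0,1]$ with some constant $\Lambda\ge1$, that is, $\sup_t|x-\varphi(z)|\le\Lambda\sup_td(x(t))$.

For the system above, take $j=\lceil\log_2\ell\rceil$ and $\eps=\ell^{-1/2}$. Then \eqref{eq:eps} holds, $j+\log n=O(\log\ell)$, and $d(x(t))\le5/\sqrt\ell$ for $u\in\mathcal U$. Theorem~\ref{thm:lower} forces
\[
r\ge\frac{\ell}{(30\kappa\Lambda)^2}\quad\text{in case (a)},\qquad r+1\ge\frac{\sqrt\ell}{85\kappa\Lambda}\quad\text{in case (b)}.
\]
So the linear dependence on $m_j$ in \eqref{eq:order} cannot be improved. Moreover, every model as in (b) needs an order that grows at least like $n^{1/8}$.

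The term $\log n$ is needed as well. Take $\cH=0$, $u=0$ and $j=\eps=1$. Let $X$ be a $1$-net of the sphere of radius $3\Lambda$ in an $\ell$-dimensional subspace, with $n\le(1+6\Lambda)^\ell$. If $\rho$ is continuous and $r<\ell$, the Borsuk--Ulam theorem gives two antipodal points with the same image under $\rho$. One of them has error at least $3\Lambda$, while $d\le2$ on the sphere. Hence $r\ge\ell\ge\log n/\log(1+6\Lambda)$.
\end{remark}

\section{Mass-spring-damper systems}\label{sec:msd}

Consider a chain of $N/2$ masses as in \cite[Section~5]{GM}, with displacements $q_i$, momenta $p_i$, a damper on each mass and a force acting on the first mass. Assume that the masses are bounded above and below and that the damping coefficients are bounded. The springs may be nonlinear, with bounded stiffness and zero force at rest. Then $f(0)=0$, and $\kappa$ and $L$ are bounded independently of $N$. In the ordering $p_1,q_1,p_2,q_2,\dots$, a change of the first $i$ coordinates affects only the first $i+1$ components of $f$. Hence $m_j\le j+1$.

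Let $x_0$ be any vector of norm at most $1$ with at most $s\ge1$ nonzero entries, which models $s$ disturbances at unknown locations. Let $\|u\|_{L^1(0,T)}\le1$. These initial states have a $2^{1-j}$-net with at most $N^s(1+2^j)^s$ points. For $\eps_*\le\frac12$, Corollary~\ref{cor:tol} with $a_*=2$ gives a single pH model that has error at most $\eps_*$ on $[0,T]$ for all these data. Its order is
\[
r=O\big(s\log N+sj+j^2\big),\qquad j=O\big(1+T+\log(1/\eps_*)\big).
\]

The same bound holds for the quartic springs of \cite{GM}. Both the FOM and the ROM satisfy $\frac{\mathrm d}{\mathrm dt}\cH\le C|u|\sqrt{\cH}$ and start in the ball of radius $2$, so all elongations are bounded independently of $N$. This bound persists, with the same constant, if the stiffness is capped. We may therefore cap it beyond the bound without changing either trajectory.

For comparison, every subspace of dimension $k$ has distance at least $(1-k/N)^{1/2}$ from some coordinate vector. An error of at most $\frac12$ at $t=0$ therefore requires $r\ge3N/4$ for linear approximation maps. For the quadratic maps of \cite{GM} it requires $r+r^2\ge3N/4$, by the argument of \cite{BGH24}. For fixed $s$, $T$ and $\eps_*$, the order thus drops from a power of $N$ to $O(\log N)$.

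\section{Conclusions}\label{sec:concl}

For pH systems with constant matrices, well-conditioned $J-R$ and Lipschitz drift, the worst-case order of a GMG model with the error bound \eqref{eq:error} on a fixed time interval is the sum of the entropy $\log n$ and the port dimension $m_j$. This holds up to constant factors and the additive term $j$. When the ports act locally, structure-preserving Galerkin dynamics converges at the same algebraic rates as the best stable autoencoders. When they do not, trajectories can be easy to compress and still admit no comparably small control-affine model.

The results have three limitations. First, the construction stores up to $2^{j+2}n$ points, and we bound neither its evaluation cost nor the second derivatives of $\varphi$. Second, $L$ and $\kappa$ are independent of the size of the chains above, but they generally grow under mesh refinement of a partial differential equation. Third, the lower bounds use inputs of unrestricted size. It remains open whether the port term can be reduced for smooth nonlinear systems with distributed ports and bounded inputs.

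\appendix
\section{Proof of Lemma~\ref{lem:normal}}\label{app}

Write $G=\Omega-S$ with $\Omega$ skew-symmetric and $S$ symmetric. Both have norm at most $1$, and $\|G^{-1}\|=\kappa$. Since $v^\top Sv=(Gv)^\top R(Gv)\ge0$, we have
\begin{equation}\label{eq:S}
|Sv|^2\le v^\top Sv=|v^\top Gv| .
\end{equation}
In a suitable orthonormal basis, $\Omega$ consists of blocks $\omega_i\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ with $0\le\omega_i\le1$, followed by a zero entry if $N$ is odd. Let $J_0$ be obtained by replacing every $\omega_i$ with $1$, and let $Z:=\ker J_0\subseteq\ker\Omega$. Define
\[
E:=I-G^{-1}\Omega=-G^{-1}S,\qquad\Omega_1:=\Omega+\frac1{3\kappa^2}E^\top J_0E .
\]
Then $\|E\|\le\kappa$, and $\Omega_1$ is skew-symmetric with $\|\Omega_1\|\le\frac43$. Moreover, $E$ is the identity on $Z$, so $\Omega_1$ vanishes on $Z$.

Let $v\perp Z$ and $a:=\kappa|\Omega v|$. Both $J_0Ev$ and $EJ_0v$ lie within $a$ of $J_0v$, and $|J_0v|=|v|$. Therefore
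\[
\langle J_0Ev,EJ_0v\rangle\ge|v|^2-2a|v|-a^2\ge\tfrac12|v|^2-3\kappa^2|\Omega v|^2 .
\]
Also $\langle\Omega v,J_0v\rangle\ge|\Omega v|^2$, because $\omega_i\ge\omega_i^2$. Together these estimates give
\[
\langle\Omega_1v,J_0v\rangle\ge\frac{|v|^2}{6\kappa^2}.
\]
So the singular values of $\Omega_1$ on $Z^\perp$ lie in $[1/(6\kappa^2),4/3]$. Let $\JJ'$ be the leading block of $\JJ$ of size $2\lfloor N/2\rfloor$. The real normal form of $\Omega_1$ gives $\Omega_1=M_1^\top\JJ'M_1$, where $\ker M_1=Z$ and the nonzero singular values of $M_1$ lie in $[1/(\sqrt6\,\kappa),\sqrt{4/3}\,]$.

If $N$ is even, put $M:=M_1$ and $v_0:=0$. If $N$ is odd, let $v_0$ be a unit vector in $Z$, and obtain $M$ by appending the row $v_0^\top E$ to $M_1$. As $Ev_0=v_0$, this matrix is block triangular with respect to $Z^\perp\oplus Z$, with diagonal blocks $M_1|_{Z^\perp}$ and $1$. In both cases $M$ and $M^{-1}$ are bounded in terms of $\kappa$, and
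\[
M^\top\JJ M-G=S+E^\top\Big(\frac{J_0}{3\kappa^2}-v_0v_0^\top\Big)E .
\]
Since $|Ev|\le\kappa|Sv|$, estimate \eqref{eq:normal} follows from \eqref{eq:S}.\qed

\begin{thebibliography}{99}

\bibitem{ALM} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Kirszbraun's theorem via an explicit formula. \emph{Canad. Math. Bull.}, 64:142--153, 2021. Numbering as in arXiv:1810.10288.

\bibitem{BGH23} P.~Buchfink, S.~Glas, and B.~Haasdonk. Symplectic model reduction of Hamiltonian systems on nonlinear manifolds and approximation with weakly symplectic autoencoder. \emph{SIAM J. Sci. Comput.}, 45:A289--A311, 2023.

\bibitem{BGH24} P.~Buchfink, S.~Glas, and B.~Haasdonk. Approximation bounds for model reduction on polynomially mapped manifolds. \emph{C. R. Math.}, 362:1881--1891, 2024.

\bibitem{BGHU} P.~Buchfink, S.~Glas, B.~Haasdonk, and B.~Unger. Model reduction on manifolds: A differential geometric framework. \emph{Physica D}, 468:134299, 2024.

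\bibitem{CBG} S.~Chaturantabut, C.~Beattie, and S.~Gugercin. Structure-preserving model reduction for nonlinear port-Hamiltonian systems. \emph{SIAM J. Sci. Comput.}, 38:B837--B865, 2016.

\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22:607--648, 2022. Numbering as in arXiv:2009.09907.

\bibitem{CGGOT} C.~Cuchiero, L.~Gonon, L.~Grigoryeva, J.-P.~Ortega, and J.~Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615, 2020.

\bibitem{DG} S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22:60--65, 2003.

\bibitem{Feng} L.~Feng, Y.~Tang, Y.~Xie, R.~Zhang, and A.~Zhu. Learning symplectic model reduction based on an approximation theorem of symplectic embeddings. arXiv:2606.04623, 2026.

\bibitem{Gam} R.~V.~Gamkrelidze. \emph{Principles of Optimal Control Theory}. Plenum Press, 1978.

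\bibitem{GHMM} S.~Glas, A.~Heinlein, H.~Monsuur, and H.~Mu. Model reduction of port-Hamiltonian systems via neural networks. arXiv:2608.30788, 2026.

\bibitem{GM} S.~Glas and H.~Mu. Structure-preserving generalized manifold Galerkin reduction for port-Hamiltonian systems. arXiv:2603.08656, 2026.

\bibitem{GT} A.~Gruber and I.~Tezaur. Variationally consistent Hamiltonian model reduction. \emph{SIAM J. Appl. Dyn. Syst.}, 24:376--414, 2025.

\bibitem{HLW} E.~Hairer, C.~Lubich, and G.~Wanner. \emph{Geometric Numerical Integration}. Springer, second edition, 2006.

\bibitem{HPU} J.~S.~Hesthaven, B.~Peherstorfer, and B.~Unger. Nonlinear model reduction for transport-dominated problems. \emph{Acta Numer.}, 35:173--272, 2026.

\bibitem{KS} M.~D.~Kvalheim and E.~D.~Sontag. Autoencoding dynamics: Topological limitations and capabilities. arXiv:2511.04807, 2025.

\bibitem{LG} E.~Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.}, 19:1101--1118, 2009.

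\bibitem{LC} K.~Lee and K.~T.~Carlberg. Model reduction of dynamical systems on nonlinear manifolds using deep convolutional autoencoders. \emph{J. Comput. Phys.}, 404:108973, 2020.

\bibitem{Lubich} C.~Lubich. On variational approximations in quantum molecular dynamics. \emph{Math. Comp.}, 74:765--779, 2005.

\bibitem{NNW} J.~Nelson, H.~L.~Nguyen, and D.~P.~Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra Appl.}, 441:152--167, 2014.

\bibitem{OR} J.~M.~Ortega and W.~C.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\bibitem{PM} L.~Peng and K.~Mohseni. Symplectic model reduction of Hamiltonian systems. \emph{SIAM J. Sci. Comput.}, 38:A1--A27, 2016.

\bibitem{Schulze} P.~Schulze. Structure-preserving model reduction for port-Hamiltonian systems based on separable nonlinear approximation ansatzes. \emph{Front. Appl. Math. Stat.}, 9:1160250, 2023.

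\bibitem{Sharma} H.~Sharma, H.~Mu, P.~Buchfink, R.~Geelen, S.~Glas, and B.~Kramer. Symplectic model reduction of Hamiltonian systems using data-driven quadratic manifolds. \emph{Comput. Methods Appl. Mech. Engrg.}, 417:116402, 2023.

\bibitem{SJ} A.~van der Schaft and D.~Jeltsema. Port-Hamiltonian systems theory: An introductory overview. \emph{Found. Trends Syst. Control}, 1:173--378, 2014.

\bibitem{Wells} J.~C.~Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8:135--152, 1973.

\end{thebibliography}

\end{document}
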